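\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,url}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{conjecture}[lemma]{Conjecture}

\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Unique-Games Hardness Beyond Factor Two\\ for Co-flow Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A co-flow is a set of unit packets that must cross a switch, which can deliver one matching of packets per time slot. In 2017, Im and Purohit claimed a $2$-approximation for minimizing the total weighted completion time of co-flows on polynomially bounded inputs, and a $(2+\eps)$-approximation in general. They later reported an error in the proof.

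We show that their theorem is false, assuming the Unique Games Conjecture and $\mathrm{P}\neq\mathrm{NP}$. Under the conjecture, the problem is NP-hard to approximate within $2+\delta$ for a very small constant $\delta>0$, even with bounded demands and weights and no release times. With no complexity assumption, we show that their configuration LP has integrality gap greater than $2$. We also give a short deterministic proof of what is known to survive: the claimed guarantees hold for divisible packets and for preemptive concurrent open shop, with release times.
\end{abstract}

\section{Introduction}

Co-flows \cite{CS12} model the communication rounds of data-parallel computations. Each job has packets to move from input ports to output ports, a port handles one packet per time slot, and a job is finished when its last packet arrives. We consider the objective of total weighted completion time.

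The problem contains concurrent open shop, so it is NP-hard to approximate within $2-\eps$ \cite{SS13}. Im and Purohit \cite[Theorem 1.1]{IP17} stated a matching upper bound: a deterministic $2$-approximation when all parameters are polynomially bounded, and a $(2+\eps)$-approximation for every $\eps>0$ in general. A note added to their manuscript explains that the last rounding step is incorrect. To our knowledge, the statement itself has remained open. The best ratios we know of are $58/21<2.77$ without release times and $1821/575<3.17$ with them \cite{CFK26}.

\subsection{Our Result}

We do not give a simpler proof of the theorem of \cite{IP17}. We show instead that, under the Unique Games Conjecture, the theorem would imply $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:hard}
Assume the Unique Games Conjecture. There is a constant $\delta>0$ such that co-flow scheduling for total weighted completion time is NP-hard to approximate within $2+\delta$. This holds even if all release times are zero and all demands and weights are integers bounded by a constant.
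\end{theorem}

Theorem~\ref{thm:hard} applies to both halves of the claim in \cite{IP17}. A proof of the Unique Games Conjecture appeared in a 2026 preprint \cite{OAI26}. Given that result, $\mathrm{P}\neq\mathrm{NP}$ is the only assumption needed. We have not verified that proof, and we keep the conjecture as an explicit hypothesis. Our $\delta$ is extremely small, and we make no attempt to optimize it.

The next theorem is unconditional. The analysis in \cite{IP17} compares its schedule with a configuration LP, and no rounding of that LP can achieve the claimed ratio against the LP value.

\begin{theorem}\label{thm:gap}
The configuration LP of \cite{IP17} has integrality gap strictly greater than $2$, even with unit weights and zero release times.
\end{theorem}

Both results depend on packets being indivisible. Call packets \emph{divisible} if a slot may carry a fractional matching.

\begin{theorem}\label{thm:pos}
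Co-flow scheduling with divisible packets and release times has a deterministic $2$-approximation when demands and release times are polynomially bounded, and a deterministic $(2+\eps)$-approximation in general. The same holds for preemptive concurrent open shop with release times.
\end{theorem}

These guarantees already follow from the LP-and-stretching method of \cite{IP17,IMPP19,CKP19}. Our contribution here is a shorter proof. One averaging formula replaces the continuous schedule, the random stretching and its derandomization.

\subsection{Our Techniques}

\paragraph{Previous Approaches.}
The recent algorithms \cite{RS25,CFK26} have two steps. They compute deadlines that cost at most twice the optimum and can be met with divisible packets \cite{IP17,IMPP19}. They then find an integral schedule that does not miss these deadlines by much. Meeting given deadlines exactly is NP-hard \cite{IP17,RS25}, but this alone does not rule out a $2$-approximation. An algorithm could choose other deadlines, and the two steps might never lose on the same instance.

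\paragraph{Our Approach.}
We construct one finite instance on which the two losses add up. Job $c$ puts load $n_c$ on its busiest ports, and the loads grow rapidly with $c$. Serving such a port in random order gives each packet an expected delivery time of about $(n_c+1)/2$, which is the usual source of the factor $2$. To exceed this factor, we force almost every job to finish at time $n_c+2$ or later.

The obstruction is a small \emph{cell} shared by two jobs. If both finish within one slot of their loads, then in most cells three particular output ports have only one spare slot between them. A single outside packet entering the cell early displaces other packets and uses up two slots there. Every schedule must send such a packet into some cell. A random schedule, however, sends one into any given cell only rarely, and this costs very little. Standard constructions then turn the instance into an integrality gap and a hardness result.

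\subsection{Other Related Work}

Qiu, Stein and Zhong \cite{QSZ15} gave the first constant ratio. Ratios of $4$ without release times and $5$ with them followed \cite{AKPY17,SG17}. Fukunaga \cite{Fuk22} bounded the integrality gap of a time-indexed LP by $4$. Rohwedder and Schnaars \cite{RS25} obtained $3.415$ and $4.36$. They also obtained $2+\eps$ when the optimum is sufficiently large, in terms of $\eps$, relative to the total weight. Theorem~\ref{thm:hard} shows, under its hypothesis and $\mathrm{P}\neq\mathrm{NP}$, that this restriction cannot be dropped. If matchings are replaced by the independent sets of a matroid, the factor $2$ is achievable \cite{IMPP19}.

Our reduction follows the method of Kumar, Manokaran, Tulsiani and Vishnoi \cite{KMTV11} for strict monotone constraints. It is also close to the reduction of Bansal and Khot \cite{BK10} for concurrent open shop. The new ingredient is the instance of Section~\ref{sec:base}. The formula in Section~\ref{sec:pos} is a discrete average of the stretched schedules of \cite{SS97,QS02,IP17}. Transforming an LP solution by such a kernel is an idea used for min-sum covering in \cite{BBFT21}.

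\section{Problem Definition and Notation}

An instance has input ports, output ports and a set $J$ of jobs. Job $j$ has a weight $w_j$, an integer release time $r_j$ and a set of \emph{flows}. A flow $b$ consists of $d_b$ unit packets with a common input port and a common output port, and $d_b$ is its \emph{demand}. Let $E$ be the set of all packets, and let $j(e)$ be the job of packet $e$.

A schedule assigns to each packet $e$ an integer slot $S(e)>r_{j(e)}$, so that the packets in each slot form a matching. The completion time $C_j$ is the last slot used by job $j$, and the cost is $\sum_j w_jC_j$. We write $\opt(G)$ for the minimum cost of an instance $G$. A \emph{fractional matching} gives each flow a nonnegative rate, with total rate at most $1$ at each port. Concurrent open shop is the case where input port $i$ sends only to output port $i$. All release times are zero until Section~\ref{sec:pos}.

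For a random schedule $S$ of a unit-weight instance, define
\[
F_j(t)=\max_{e:\,j(e)=j}\Pr[S(e)>t],\qquad
\val_j(S)=\sum_{t\ge0}F_j(t),\qquad
\val(S)=\sum_{j\in J}\val_j(S).
\]
The maximum is outside the probability, so $\val(S)$ can be smaller than $\opt(G)$.

\section{The Base Instance}\label{sec:base}

This section proves the following lemma, on which both lower bounds rest.

\begin{lemma}\label{lem:base}
There are a unit-weight instance $G$ with zero release times and a random schedule $S$ of $G$, with finite support and rational probabilities, such that $\opt(G)>2\,\val(S)$.
\end{lemma}

We first build $G$ together with a sequence of fractional matchings. We then bound $\opt(G)$ from below, and finally obtain $S$ by rounding the fractional matchings.

\subsection{Construction}

\paragraph{Jobs.} Fix the constants
\[
\theta=1-10^{-4},\quad k=2\cdot10^5,\quad M=2k,\quad n_0=100M,\quad \ell_0=1000\,n_0,\quad \sigma=1/\ell_0 .
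\]
The jobs are $0,1,\dots,k+1$. Choose integers $n_1,\dots,n_{k+1}$ in this order, each sufficiently large and sufficiently divisible. Every requirement that we place on $n_c$ will depend only on $n_0,\dots,n_{c-1}$. Put $N=\sum_{c=0}^{k+1}n_c$ and $H_{k+1}=n_{k+1}$. For $c\in[k]$ put
\[
H_c=n_c+\theta,\qquad \ell_c=H_c/\theta,\qquad \lambda_c=n_c/H_c=1-1/\ell_c .
\]
By divisibility, $\ell_c=n_c/\theta+1$ is an integer.

\paragraph{Ports.} For every pair $1\le i<j\le k$ there is a separate component. Its \emph{cells} are indexed by $[\ell_0]\times[\ell_i]\times[\ell_j]$. For $c\in\{0,i,j\}$, a \emph{$c$-line} is a set of $\ell_c$ cells obtained by varying the coordinate in $[\ell_c]$ and fixing the other two. The component has the following ports.
\begin{itemize}
\item Each cell has input ports $p,q,z$ and output ports $v_1,v_2,v_3,y$.
\item Each $0$-line has an input port $s$ and output ports $o,o'$, shared by its cells.
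\item Each $i$-line has an output port, the \emph{guard} of its ports $p$.
\item Each $j$-line has two output ports, the guard of its ports $q$ and the guard of its ports $z$.
\end{itemize}
In addition, each flow whose origin is written $\bullet$ has an input port of its own.

\paragraph{Flows and Rates.} Table~\ref{tab:flows} lists the flows of the component, where
\[
\alpha=1-(1-\sigma)\lambda_i,\qquad \beta=1-\lambda_i/2 .
\]
A flow has its \emph{first rate} in slots $1,\dots,n_0$ and its \emph{second rate} in slots $n_0+1,\dots,2n_i$. Let $\bar x_b$ be the average rate of flow $b$ over these $2n_i$ slots. In all later slots its rate is $\bar x_b$. The rates serve only to define the demands and the random schedule. They are not constraints of the instance.

\begin{table}[ht]
\centering
\begin{tabular}{lclll}
\toprule
flow $b$ & job & demand $d_b$ & first rate & second rate\\
\midrule
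$\bullet\to o$,\ \ $\bullet\to o'$ & $0$ & $n_0$ & $1$ & $0$\\
\midrule
$p\to v_1$ & $i$ & $(1-\sigma)n_i$ & $(1-\sigma)\lambda_i$ & $(1-\sigma)\lambda_i$\\
$p\to y$ & $i$ & $\sigma n_i$ & $\sigma\lambda_i$ & $\sigma\lambda_i$\\
$\bullet\to v_2$ & $i$ & $(\frac12+\sigma)n_i+1$ & $\alpha+\beta-2\sigma$ & $\alpha+\beta$\\
$\bullet\to v_3$ & $i$ & $n_i/2$ & $\lambda_i/2$ & $\lambda_i/2$\\
\midrule
$q\to y$ & $j$ & $H_j\bar x_b$ & $(1-\sigma)\lambda_j$ & $(1-\sigma)\lambda_j$\\
$q\to v_2$ & $j$ & $H_j\bar x_b$ & $\sigma\lambda_j$ & $0$\\
$q\to o$ & $j$ & $H_j\bar x_b$ & $0$ & $\sigma\lambda_j$\\
$z\to v_1$ & $j$ & $H_j\bar x_b$ & $(\alpha-\sigma)\lambda_j$ & $\alpha\lambda_j$\\
$z\to v_2$ & $j$ & $H_j\bar x_b$ & $(1-\alpha-\beta+\sigma)\lambda_j$ & $(1-\alpha-\beta)\lambda_j$\\
$z\to v_3$ & $j$ & $H_j\bar x_b$ & $\beta\lambda_j$ & $\beta\lambda_j$\\
\midrule
$s\to v_1$ & $k+1$ & $H_{k+1}\bar x_b$ & $\sigma$ & $0$\\
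$s\to o'$ & $k+1$ & $H_{k+1}\bar x_b$ & $0$ & $1$\\
$p\to$ its guard & $k+1$ & $H_{k+1}\bar x_b$ & $1/\ell_i$ & $1/\ell_i$\\
$q\to$ its guard & $k+1$ & $H_{k+1}\bar x_b$ & $1/\ell_j$ & $1/\ell_j$\\
$z\to$ its guard & $k+1$ & $H_{k+1}\bar x_b$ & $1/\ell_j$ & $1/\ell_j$\\
\bottomrule
\end{tabular}
\caption{The component of the pair $i<j$. The flows $\bullet\to o$, $\bullet\to o'$ and $s\to o'$ occur once per $0$-line. Every other flow occurs once per cell.}
\label{tab:flows}
\end{table}

We have $\alpha\ge\sigma$, and $(\alpha,\beta)\to(\sigma,\frac12)$ as $n_i$ grows, so all rates are nonnegative. Each rate column is a fractional matching. Indeed, the rates sum to exactly $1$ at $p,q,z,s,o'$ and at the guards. At $v_1,v_2,v_3,o$ they would sum to $1$ if $\lambda_j$ were raised to $1$. At $y$ they sum to $\sigma\lambda_i+(1-\sigma)\lambda_j\le1$. Hence the average $\bar x$ is a fractional matching too.

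Apart from the term $+1$ in $\bullet\to v_2$, each demand of a job $c\ge1$ is $n_c$ times a positive rational that depends only on $n_0,\dots,n_{c-1}$. So we may take all demands to be integers. The table gives the following loads.
\begin{enumerate}
\item[(L1)] Port $p$ has $n_i$ packets of job $i$. Ports $q$ and $z$ each have $n_j$ packets of job $j$.
\item[(L2)] The ports $v_1,v_2,v_3$ of a cell together have $2n_i+1$ packets of job $i$.
\item[(L3)] Ports $o$ and $o'$ each have $n_0$ packets of job $0$. Port $s$ and each guard have $n_{k+1}$ packets, all of job $k+1$.
\end{enumerate}

\subsection{Every Schedule Is Expensive}

\begin{lemma}\label{lem:lower}
$\opt(G)\ge N+2k-2$.
\end{lemma}

\begin{proof}
Suppose some schedule costs less. By (L1) and (L3), $C_c\ge n_c$ for every job $c$. Therefore $C_c\le n_c+M$ for every $c$, and there are $1\le i<j\le k$ with
\[
C_i\le n_i+1\qquad\text{and}\qquad C_j\le n_j+1 .
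\]
We work in the component of this pair, and call slots $1,\dots,n_0$ \emph{early}. By (L3), each guard and each port $s$ is idle in at most $M$ of the first $n_{k+1}$ slots. Also, each port $o$ or $o'$ receives at most $M$ early packets that do not belong to job $0$.

Call a cell \emph{good} if
\begin{enumerate}
\item[(a)] $p$ sends a packet of job $i$ in every early slot,
\item[(b)] $q$ and $z$ each send a packet of job $j$ in every slot up to $n_i+1$, and
\item[(c)] $q$ sends no early packet to $o$.
\end{enumerate}

\emph{Almost all cells are good.}
By (L1), a port $p$ has exactly one slot in $[n_i+1]$ in which it does not send a packet of job $i$. The guard of an $i$-line receives at least $n_i+1-n_0-M$ packets in slots $n_0+1,\dots,n_i+1$. These packets must come from distinct cells, and each such cell satisfies (a). So (a) holds in a fraction at least $(n_i+1-n_0-M)/\ell_i$ of the cells.

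Apply the same argument to the guards of a $j$-line and slots $n_i+2,\dots,n_j+1$. It shows that each of $q$ and $z$ satisfies its part of (b) in a fraction at least $(n_j-n_i-M)/\ell_j$ of the cells. These two bounds tend to $\theta$ as $n_i$ and $n_j$, respectively, grow. We may thus assume that both exceed $1-1.1\cdot10^{-4}$. Condition (c) fails in a fraction at most $M/\ell_0=10^{-5}$ of the cells. In total, a fraction at most $3.4\cdot10^{-4}$ of the cells are not good.

\emph{Some good cell receives an early packet from $s$.}
An \emph{intruder} of a cell is a packet sent by $s$ or $q$ to one of $v_1,v_2,v_3$ in the first $n_i+1$ slots. In those slots, the three ports can receive $3n_i+3$ packets. Job $i$ accounts for $2n_i+1$ of them, by (L2). Port $z$ accounts for at least $n_i$, because it sends a packet of job $j$ in all but one of the first $n_j+1$ slots. In a good cell it accounts for $n_i+1$. Hence every cell has at most two intruders, and a good cell has at most one.

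Each port $s$ sends at least $n_0-2M$ early packets to ports $v_1$. These reach at least $(n_0-2M)/2=4.9\cdot10^{-4}\,\ell_0$ distinct cells of its line. The $0$-lines partition the cells, so some good cell receives a packet from $s$ in an early slot $t$.

\emph{That cell has a second intruder.}
In slot $t$, port $v_1$ is taken by $s$. By (a), $p$ must send to $y$. By (b), $q$ sends a packet of job $j$. It cannot send to $y$, and by (c) it does not send to $o$. So it sends to $v_2$. The good cell has two intruders, a contradiction.
\end{proof}

\subsection{A Cheap Random Schedule}

\begin{lemma}\label{lem:upper}
There is a random schedule $S$ of $G$, with finite support and rational probabilities, such that $2\,\val(S)\le N+2k-7$.
\end{lemma}

\begin{proof}
Let $X_b(t)$ be the sum of the rates of flow $b$ over slots $1,\dots,t$. If $b$ belongs to a job $c\ge1$, then
\begin{equation}\label{eq:cum}
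X_b(t)=d_b\,t/H_c+\xi_b(t)\qquad\text{for }2n_{c-1}\le t\le2n_c,
\end{equation}
where $\xi_b(t)=0$ unless $b$ is a flow $\bullet\to v_2$. This is immediate from the table and the definition of $\bar x_b$. For a flow $\bullet\to v_2$ we have $\alpha+\beta=2-(\frac32-\sigma)\lambda_c=(d_b+2\theta-1)/H_c$. Since $2\sigma n_0=0.002$, this gives
\begin{equation}\label{eq:xi}
\xi_b(t)=(2\theta-1)\,t/H_c-0.002 .
\end{equation}
In all cases $|\xi_b(t)|\le2$ in the range of \eqref{eq:cum}.

\emph{Rounding the rates.}
Let $K_c=\lceil n_c^{1/3}\rceil$. Divide the first $2n_{k+1}$ slots into $B=3k+4$ blocks, which end at $n_0$ and at $n_c-K_c$, $n_c+K_c$ and $2n_c$ for $c\in[k+1]$. On a block of length $h$, the rates form a constant fractional matching $x$. The vector $hx$ lies in the polytope
\[
\Big\{u:\ \lfloor hx_b\rfloor\le u_b\le\lceil hx_b\rceil\text{ for each flow }b,\quad \sum_{b\text{ at }P}u_b\le h\text{ for each port }P\Big\}.
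\]
This polytope is integral, because the incidence matrix of a bipartite graph is totally unimodular. So we can draw an integer point $u$ from it, with rational probabilities, such that $\Ex[u]=hx$. By K\H{o}nig's edge-coloring theorem, the multigraph with multiplicities $u$ splits into $h$ matchings. Assign these to the slots of the block in uniformly random order.

Let $Y_b(t)$ count the slots up to $t$ whose matching contains $b$. Then $\Ex[Y_b(t)]=X_b(t)$ for every $t$. At the end of every block, $|Y_b(t)-X_b(t)|\le B$ holds with certainty. Each flow sends its packets in the slots given to it, in an independent uniformly random order, and leaves any surplus slots unused. This defines $S$. We check below that every flow gets enough slots.

\emph{Bounding the value.}
Each packet of job $0$ is sent in a uniformly random early slot, so $2\,\val_0(S)=n_0+1$.

Now fix $c\ge1$ and write $n,H,K$ for $n_c,H_c,K_c$. Asymptotic notation refers to $n\to\infty$ with $n_0,\dots,n_{c-1}$ fixed. The flows $b$ of job $c$ satisfy $d_b=\Omega(n)$ uniformly, so we may assume $d_b(K-1)/H\ge B+2$. Then \eqref{eq:cum} gives, with certainty,
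\[
Y_b(n-K)\le d_b\le Y_b(n+K).
\]
Thus $b$ is finished by slot $n+K$ and has no surplus slot up to $n-K$. For each packet $e$ of $b$ it follows that
\[
\Pr[S(e)>t]=1-\frac{X_b(t)}{d_b}=1-\frac tH-\frac{\xi_b(t)}{d_b}
\qquad\text{for }2n_{c-1}\le t\le n-K .
\]
For $t<2n_{c-1}$ we use $F_c(t)\le1$, which exceeds $1-t/H$ by a total of $o(1)$. For $n-K<t<n+K$ we use $F_c(t)\le F_c(n-K)=O(K/n)$, which contributes $O(K^2/n)=o(1)$. For larger $t$ we have $F_c(t)=0$.

By \eqref{eq:xi}, $\xi_b(t)$ can be negative only if $t<0.003H$, and then $-\xi_b(t)/d_b\le0.002/(n/2)$. Therefore
\[
\val_c(S)\le\sum_{t=0}^{n}\Big(1-\frac tH\Big)+0.003H\cdot\frac{0.004}{n}+o(1)
=\frac{H+1}{2}+1.2\cdot10^{-5}+o(1).
\]
For large $n_c$, this yields $2\,\val_c(S)\le n_c+2-5\cdot10^{-5}$ when $c\in[k]$, and $2\,\val_{k+1}(S)\le n_{k+1}+2$. Summing over all jobs,
\[
2\,\val(S)\le N+2k+3-5\cdot10^{-5}k=N+2k-7. \qedhere
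\]
\end{proof}

Lemmas~\ref{lem:lower} and~\ref{lem:upper} prove Lemma~\ref{lem:base}.

\section{Linear Programming}\label{sec:lp}

In this section and the next, $G$ and $S$ are fixed as in Lemma~\ref{lem:base}, and we use nothing else about them. Let $J$ and $E$ be the jobs and packets of $G$. Let $T$ exceed every slot that $S$ can use.

\subsection{Random Deadlines}\label{sec:deadlines}

The function $F_j$ is nonincreasing, with $F_j(0)=1$ and $F_j(T)=0$. So it is the tail function of a distribution $\nu_j$ on $[T]$, whose mean is $\val_j(S)$. By definition, $\nu_{j(e)}$ stochastically dominates the law of $S(e)$. Apply the monotone coupling to each packet, independently given $S$. This produces a random vector $Z\in[T]^E$, with rational probabilities, such that
\begin{equation}\label{eq:Z}
Z_e\ge S(e)\quad\text{and}\quad Z_e\sim\nu_{j(e)}\qquad\text{for all }e\in E .
\end{equation}

\subsection{The Integrality Gap}

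The configuration LP of \cite{IP17} chooses, for each job, a probability distribution over the schedules of that job alone. The expected total load of each port in each slot must be at most $1$. The objective is the weighted sum of the expected completion times.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
For a large integer $h$, create unit-weight jobs $(j,a)$ with $j\in J$ and $a\in[h]$. For every injective map $\varphi:E\to[h]$, create a copy of $G$ on new ports, in which packet $e$ belongs to job $(j(e),\varphi(e))$.

To obtain an LP solution, let job $(j,a)$ draw $D\sim\nu_j$. It then sends each of its packets, say a copy of $e$, in a slot drawn from the law of $S(e)$ given $Z_e=D$. The job has at most one packet in each copy of $G$, so this is a valid schedule of the job, and it ends by time $D$. The slot of each copy of $e$ has the same law as $S(e)$, so all expected loads are at most $1$. Hence the LP value is at most $h\,\val(S)$.

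Now take any schedule. For each $j$, mark the $|E|$ jobs $(j,a)$ that finish first, and let $L_j$ be the largest of their completion times. We can greedily choose an injective $\varphi$ whose copy contains only packets of marked jobs. That copy yields a schedule of $G$, so $\sum_jL_j\ge\opt(G)$. The unmarked jobs alone therefore cost at least $(h-|E|)\,\opt(G)$. For large $h$, this is more than $2h\,\val(S)$.
\end{proof}

\section{Hardness of Approximation}\label{sec:hard}

We now prove Theorem~\ref{thm:hard}. We again place many copies of $G$ on disjoint ports. This time a unique game determines which job owns each packet.

\subsection{Tools}

A \emph{unique game} is a bipartite multigraph with sides $U$ and $W$, together with a permutation $\pi_a$ of $[R]$ for each edge $a$. A labeling $\Lambda:U\cup W\to[R]$ satisfies the edge $a=(u,w)$ if $\pi_a(\Lambda(w))=\Lambda(u)$. Khot and Regev \cite{KR08} showed that the Unique Games Conjecture \cite{Kho02} is equivalent to the following form.

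\begin{conjecture}\label{conj:ug}
For every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish the following two cases, given a unique game in which all vertices of $W$ have the same degree.
\begin{itemize}
\item[] \textsc{Yes:} Some labeling satisfies all edges incident to a set $W'\subseteq W$ with $|W'|\ge(1-\eta)|W|$.
\item[] \textsc{No:} Every labeling satisfies at most an $\eta$ fraction of the edges.
\end{itemize}
\end{conjecture}

For a function $g$ on a product probability space, the \emph{influence} of coordinate $r$ is $\Inf_r(g)=\Ex[\Var_{x_r}g]$. It is convex in $g$. We use the following special case of a theorem of Mossel.

\begin{theorem}[{\cite[Theorem 1.14]{Mos10}}]\label{thm:mossel}
Let $\mu$ be a distribution on a finite product $\prod_{e\in E}\Omega_e$. Suppose that, for every partition of $E$ into two nonempty parts, the maximal correlation between the parts is less than $1$. For every $\gamma>0$ there is a $\tau>0$, independent of $R$, with the following property. If the functions $g_e:\Omega_e^R\to[0,1]$ have means at least $\gamma$ and all influences at most $\tau$, then $\Ex\prod_e g_e(x_e)>0$. Here the vectors $(x_{e,r})_{e\in E}$, for $r\in[R]$, are independent samples of $\mu$.
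\end{theorem}

\subsection{The Reduction}

Fix a small rational $\gamma>0$. To \emph{delay} a vector is to replace each of its entries by $T$, independently with probability $\gamma$. Delay the vector $Z$ of Section~\ref{sec:deadlines} to get $Z'$, and delay $Z'$ to get $Z''$. The laws of $Z'_e$ and $Z''_e$ depend only on $j=j(e)$. Call them $\nu'_j$ and $\nu''_j$, and let $\Omega_j$ be their common support.

The law of $Z'$ satisfies the hypothesis of Theorem~\ref{thm:mossel}. Indeed, correlation $1$ would make a nonconstant function of one part equal to a function of the other part on the whole support. But the support is closed under setting all entries of the second part to $T$, which forces the first function to be constant. Let $\tau$ be given by the theorem. Put
\[
Q=\frac{2|J|\,\opt(G)}{\gamma\tau},\qquad\text{and choose}\qquad 0<\eta<\min\Big\{\gamma,\frac{\gamma\tau}{2Q}\Big\}.
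\]
Given a unique game as in Conjecture~\ref{conj:ug}, we build the following instance.

\paragraph{Jobs.} There is a job $(w,j,x)$ for each $w\in W$, $j\in J$ and $x\in\Omega_j^R$. Its weight is $(\nu''_j)^{\otimes R}(x)/|W|$.

\paragraph{Packets.} Consider every choice of
\begin{itemize}
\item a vertex $u\in U$,
\item an edge $a_e=(u,w_e)$ for each $e\in E$, and
\item vectors $x_e\in\Omega_{j(e)}^R$ such that $(x_{e,r})_{e\in E}$ is in the support of $Z''$ for every $r\in[R]$.
\end{itemize}
For each such choice, create a copy of $G$ on new ports. In this copy, packet $e$ belongs to job $(w_e,j(e),x_e\circ\pi_{a_e})$, where $(x\circ\pi)_r=x_{\pi(r)}$.

Since $G$, $\gamma$ and $R$ are constants, the construction takes polynomial time. Demands are at most $|E|$. After multiplication by a common factor, the weights are integers bounded by a constant.

\subsection{Analysis}

\begin{lemma}\label{lem:yes}
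In the \textsc{Yes} case, some schedule costs at most $\val(S)+3\gamma T|J|$.
\end{lemma}

\begin{proof}
Give job $(w,j,x)$ the deadline $x_{\Lambda(w)}$ if $w\in W'$, and the deadline $T$ otherwise. In a copy created for $u$, packet $e$ then has deadline at least $x_{e,\Lambda(u)}$. The vector $(x_{e,\Lambda(u)})_e$ is in the support of $Z''$, so by \eqref{eq:Z} it dominates a schedule of $G$. The copies share no ports, so all deadlines can be met. Their weighted sum is at most $\sum_j(\val_j(S)+2\gamma T+\eta T)$.
\end{proof}

\begin{lemma}\label{lem:no}
In the \textsc{No} case, every schedule costs at least $(1-\gamma)^2\,\opt(G)$.
\end{lemma}

\begin{proof}
Fix a schedule. For $u\in U$ and $j\in J$, consider the random job $(w,j,x)$, where $(u,w)$ is a uniformly random edge at $u$ and $x\sim(\nu''_j)^{\otimes R}$. Let $L_{u,j}$ be the first time by which this job is complete with probability at least $\gamma$. If $u$ is drawn in proportion to its degree, then $w$ is uniform in $W$. So the cost of the schedule is at least $(1-\gamma)\,\Ex_u\sum_jL_{u,j}$. Call $u$ \emph{cheap} if $\sum_jL_{u,j}<\opt(G)$. It suffices to show that $u$ is cheap with probability at most $\gamma$.

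\emph{Short lists of labels.}
Let $f_{w,j,t}(x)$ indicate that job $(w,j,x)$ is complete by time $t$. Let $g_{w,j,t}(x)$ be the expectation of $f_{w,j,t}$ at a delayed copy of $x$. We regard $f_{w,j,t}$ as a function under $(\nu''_j)^{\otimes R}$ and $g_{w,j,t}$ as a function under $(\nu'_j)^{\otimes R}$.

In one coordinate, delaying is the operator $Pf=(1-\gamma)f+\gamma f(T)$ from $L^2(\nu''_j)$ to $L^2(\nu'_j)$. It preserves constants and means. Since $\nu''_j\ge(1-\gamma)\nu'_j$, it also satisfies
\[
\Var_{\nu'_j}(Pf)=(1-\gamma)^2\,\Var_{\nu'_j}(f)\le(1-\gamma)\Var_{\nu''_j}(f).
\]
Let $\sum_{A\subseteq[R]}f_A$ be the Efron--Stein decomposition of $f_{w,j,t}$. Applying $P$ in every coordinate gives
\[
\sum_{r}\Inf_r(g_{w,j,t})\le\sum_{A}|A|(1-\gamma)^{|A|}\,\|f_A\|_2^2\le1/\gamma .
\]
Let the \emph{list} of $w$ contain every $r$ such that $\Inf_r(g_{w,j,t})\ge\tau/2$ for some $j\in J$ and some $t\in[\opt(G)]$. Each list has at most $Q$ labels.

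\emph{A label for each cheap vertex.}
For a cheap $u$, define
\[
g_{u,j}(x)=\Ex_{a=(u,w)}\big[g_{w,j,L_{u,j}}(x\circ\pi_a)\big].
\]
This function has mean at least $\gamma$. Let the vectors $(x_{e,r})_{e\in E}$ be independent samples of $Z'$. Then $\Ex\prod_e g_{u,j(e)}(x_e)$ is the probability that, in a certain random copy created for $u$, the owner of every packet $e$ is complete by time $L_{u,j(e)}$. Such a copy would yield a schedule of $G$ of cost less than $\opt(G)$. So this probability is zero.

By Theorem~\ref{thm:mossel}, $\Inf_r(g_{u,j})>\tau$ for some $j$ and $r$. Label $u$ by $r$. Influences are convex and at most $1$. Hence, for at least a $\tau/2$ fraction of the edges $a=(u,w)$, the label $\pi_a^{-1}(r)$ is in the list of $w$.

Label each $w$ by a uniformly random element of its list, and label all remaining vertices arbitrarily. If $u$ were cheap with probability more than $\gamma$, the expected fraction of satisfied edges would be at least $\gamma\tau/(2Q)>\eta$. This is impossible in the \textsc{No} case.
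\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By Lemma~\ref{lem:base}, $\opt(G)=(2+2\delta)\,\val(S)$ for some $\delta>0$. Choose $\gamma$ so small that
\[
(1-\gamma)^2\,\opt(G)>(2+\delta)\big(\val(S)+3\gamma T|J|\big).
\]
By Lemmas~\ref{lem:yes} and~\ref{lem:no}, a $(2+\delta)$-approximation distinguishes the two cases of Conjecture~\ref{conj:ug}.
\end{proof}

\section{Divisible Packets and Concurrent Open Shop}\label{sec:pos}

We now allow release times and prove Theorem~\ref{thm:pos}. Completion times are still measured in whole slots.

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Some optimal schedule ends by time $T=\max_jr_j+\sum_bd_b$. Solve the following LP. Its variables are fractional matchings $x_t=(x_{b,t})_b$ for $t\in[T]$ and numbers $\bar C_j$. It minimizes $\sum_jw_j\bar C_j$ subject to
\[
x_{b,t}=0\ \text{ for }t\le r_j,\qquad \sum_tx_{b,t}=d_b,\qquad \sum_tt\,x_{b,t}\le d_b\bar C_j
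\]
for every flow $b$ of every job $j$. This is a relaxation of the problem. Put $x_t=0$ for $t>T$, and in slot $t$ run
\[
y_t=\sum_{s=1}^{t}\frac{2s}{t(t+1)}\,x_s .
\]
This is a convex combination of $x_1,\dots,x_t$. So it is a fractional matching and respects the release times. Let $D_j=\lceil2\bar C_j\rceil-1$. For every flow $b$ of job $j$, telescoping gives
\begin{equation}\label{eq:kernel}
\sum_{t\le D_j}y_{b,t}
=2\sum_{s\le D_j}\Big(1-\frac{s}{D_j+1}\Big)x_{b,s}
\ge2d_b\Big(1-\frac{\bar C_j}{D_j+1}\Big)\ge d_b .
\end{equation}
The first inequality holds because the terms with $s>D_j$ would be nonpositive. So job $j$ is complete by time $D_j<2\bar C_j$. This is a $2$-approximation when $T$ is polynomially bounded.

For general $T$, partition $[T]$ into polynomially many intervals of slots. Choose them so that the slots of an interval differ by a factor of at most $1+\eps/2$, and no interval contains both $r_j$ and $r_j+1$ for any $j$. Require $x_t$ to be constant on each interval, which gives an LP of polynomial size. Averaging a solution within the intervals shows that the LP value grows by a factor of at most $1+\eps/2$. To output the schedule, cut time at all $r_j$ and $D_j$, and replace $y_t$ by its average on each piece. The identity in \eqref{eq:kernel} holds with any integer in place of $D_j$, so these averages can be computed by summing arithmetic progressions.

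In concurrent open shop, each pair of ports is a separate machine. On one machine, if integer release times and deadlines can be met fractionally, then the preemptive earliest-deadline-first rule meets them. With integer data, this rule switches jobs only at integer times. Applying it with the deadlines $D_j$ proves the last claim.
\end{proof}

\end{document}
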